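# A Short Proof of the Population Dynamics of Two-Layer GCNs on XOR-CSBM

Claude

*Autonomous unpublished manuscript*

## Abstract

Inagaki, Braun and Imaizumi obtained an exact difference equation for a two-layer Graph Convolutional Network (GCN) trained by population gradient descent on the XOR Contextual Stochastic Block Model (XOR-CSBM). We give a simpler, self-contained proof that keeps the exact finite-size constant and the full parameter range. Conditioning on one neighborhood reduces the effect of the graph to the mean weight of a self-loop, which is determined by symmetry. The expected loss of a neuron is then a difference of two values of one scalar function, and the equation follows from the chain rule.

## 1. Introduction

XOR-CSBM is a basic test case for feature learning on graphs, because its two classes cannot be separated by a linear function of the features ([2]). For a two-layer GCN on this model, the main theorem of Inagaki, Braun and Imaizumi [6, Theorem 5] gives the population update of every neuron in closed form. Their description of training in two phases is based on that formula.

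The proof in [6], the only earlier one we know, works directly with the gradient. It regroups a double sum over nodes, evaluates two inverse binomial moments through integral representations, and computes a vector-valued Gaussian expectation over four clusters.

Our contribution is a proof that avoids these three computations. We average the loss first, one neighborhood at a time, and differentiate last. The argument uses Bayes' rule, one symmetry identity and the two partial derivatives of $\mathbb E|u+rZ|$ for a standard Gaussian $Z$. A separate supplement shows when the signal direction stays fixed during training and proves that neurons then align with it.

### 1.1. Related Work

**Graph convolution on CSBMs.** GCNs are due to [7]. The factor $(\alpha-\beta)/(\alpha+\beta)$ by which aggregation scales the class signal is well known; see [1], and [11] for a recent leading-order statement with self-loops. Computing an aggregated feature from the label distribution of a neighbor is the viewpoint of [9]. We apply it exactly at finite $N$.

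**Learning XOR.** The signal, opposite and orthogonal components of a neuron come from [5], and [3] uses them for Gaussian inputs. The theorem proved here belongs to [6], as does the observation that the graph contributes only a scalar factor. The identity $\mathrm{ReLU}(v)+\mathrm{ReLU}(-v)=|v|$ is standard for XOR. In [6, Appendix E] it is applied to pairs of trained neurons, whereas we apply it to pairs of clusters.

**Classical ingredients.** The inverse binomial moment that we need appears in [4], and its proof by symmetry is folklore. The function $\mathbb E|u+rZ|$ is the folded normal mean ([8]). Closed-form population gradients for ReLU networks with Gaussian inputs appear in [10]. We derive each formula that we use.

### 1.2. Notation

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\sigma(v)=\max(v,0)$ acts entrywise. Throughout, $Z\sim\mathcal N(0,1)$ has density $\varphi$, so that $\mathrm{erf}(v/\sqrt2)=2\int_0^v\varphi(z)\,dz$.

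## 2. Setup

The setting is that of [6].

### 2.1. XOR-CSBM

**Definition 1 (XOR-CSBM).** *Fix orthonormal $\boldsymbol\mu_1,\boldsymbol\mu_{-1}\in\mathbb R^d$, $\theta>0$ and $\alpha,\beta\in[0,1]$. Draw independent uniform labels $y_1,\dots,y_N\in\{\pm1\}$. Given the labels, draw all features $\boldsymbol x_i$ and all edges $A_{ij}=A_{ji}$, $i<j$, independently:*

$$
\boldsymbol x_i\sim\tfrac12\mathcal N(\theta\boldsymbol\mu_{y_i},\boldsymbol I_d)+\tfrac12\mathcal N(-\theta\boldsymbol\mu_{y_i},\boldsymbol I_d),
\qquad
A_{ij}\sim\begin{cases}\mathrm{Ber}(\alpha)&y_i=y_j,\\ \mathrm{Ber}(\beta)&y_i\ne y_j.\end{cases}
$$

*Set $A_{ii}=0$, and let $\boldsymbol X$ have rows $\boldsymbol x_i^\top$.*

We write $(y,\boldsymbol x)$ for a pair distributed as $(y_1,\boldsymbol x_1)$.

### 2.2. Two-Layer GCN

The network has $K$ neurons, with first layer $\boldsymbol W=[\boldsymbol w_1,\dots,\boldsymbol w_K]$ and second layer $\boldsymbol a\in\{\pm1/\sqrt K\}^K$. Its output is

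$$
f(\boldsymbol X,\boldsymbol A)=\tilde{\boldsymbol A}\,\sigma(\boldsymbol X\boldsymbol W)\,\boldsymbol a,
\qquad
\tilde A_{ij}=\frac{A_{ij}+\mathbf 1\{i=j\}}{1+\sum_kA_{ik}} .
$$

A single neuron is written $(\boldsymbol w,a)$.

### 2.3. Problem Settings

The second layer is drawn uniformly and never trained. Each $\boldsymbol w_k$ starts from $\mathcal N(\boldsymbol0,\boldsymbol I_d)$. With learning rate $\eta>0$, the first layer follows

$$
\boldsymbol W^{(t+1)}=\boldsymbol W^{(t)}-\eta\,\mathbb E\big[\nabla_{\boldsymbol W}L(\boldsymbol W^{(t)})\big],
\qquad
L(\boldsymbol W)=-\frac1N\sum_{i=1}^Ny_if(\boldsymbol X,\boldsymbol A)_i ,
$$

where the expectation is over a fresh sample from Definition 1.

## 3. Learning Dynamics of GCN

This section introduces coordinates for a neuron and states their update.

### 3.1. The Population Update

As in [6], the coordinates are defined for $\alpha\ne\beta$.

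**Definition 2.** *For a neuron $(\boldsymbol w,a)$, let $s=\mathrm{sgn}(a(\alpha-\beta))$. Choose $\boldsymbol\mu_{sig}\in\{\pm\boldsymbol\mu_s\}$ with $\boldsymbol\mu_{sig}^\top\boldsymbol w\ge0$, taking $+\boldsymbol\mu_s$ in a tie, and let $\boldsymbol\mu_{opp}=\boldsymbol\mu_{-s}$. Put*

$$
w_{sig}=\boldsymbol\mu_{sig}^\top\boldsymbol w,\qquad
w_{opp}=\boldsymbol\mu_{opp}^\top\boldsymbol w,\qquad
\boldsymbol w_\perp=\boldsymbol w-w_{sig}\boldsymbol\mu_{sig}-w_{opp}\boldsymbol\mu_{opp}.
$$

**Theorem 3 ([6, Theorem 5]).** *For every neuron and every step $t$ with $\boldsymbol w^{(t)}\ne\boldsymbol0$, the components along the directions of step $t$ satisfy*

$$
\begin{cases}
w_{sig}^{(t+1)}=w_{sig}^{(t)}+\eta g\left(\dfrac{\theta}{4\sqrt K}\,\mathrm{erf}\left(\dfrac{\theta w_{sig}^{(t)}}{\sqrt2\|\boldsymbol w^{(t)}\|}\right)-\gamma^{(t)}w_{sig}^{(t)}\right),\\[3mm]
w_{opp}^{(t+1)}=w_{opp}^{(t)}+\eta g\left(-\dfrac{\theta}{4\sqrt K}\,\mathrm{erf}\left(\dfrac{\theta w_{opp}^{(t)}}{\sqrt2\|\boldsymbol w^{(t)}\|}\right)-\gamma^{(t)}w_{opp}^{(t)}\right),\\[3mm]
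\boldsymbol w_\perp^{(t+1)}=\boldsymbol w_\perp^{(t)}-\eta g\gamma^{(t)}\boldsymbol w_\perp^{(t)},
\end{cases}
\tag{1}
$$

*with*

$$
\gamma^{(t)}=\frac{-1}{\sqrt{8\pi K}\,\|\boldsymbol w^{(t)}\|}\left(\exp\left(-\frac{\theta^2(w_{sig}^{(t)})^2}{2\|\boldsymbol w^{(t)}\|^2}\right)-\exp\left(-\frac{\theta^2(w_{opp}^{(t)})^2}{2\|\boldsymbol w^{(t)}\|^2}\right)\right),
$$

$$
g=\mathrm{sgn}(\alpha-\beta)\left(\frac{\alpha-\beta}{\alpha+\beta}+\frac{4\beta}{N(\alpha+\beta)^2}\left(1-\left(1-\frac{\alpha+\beta}2\right)^N\right)\right).
$$

The proof is in Appendix A. It places no restriction on $N,d,K,\theta$ or $\eta$.

Both sides of (1) use the same directions, as they do in the proof in [6]. One could instead apply Definition 2 afresh at step $t+1$. This can only reverse $\boldsymbol\mu_{sig}$, so its sole effect is to put an absolute value around the right side of the first line. Appendix B shows that no reversal occurs when $g\ge0$, so the two readings then agree. When $g<0$ a reversal can occur, and the second reading needs the absolute value.

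Appendix B also deduces alignment from (1). The approximate phase durations and the application to perfect recovery in [6] are separate from this theorem, and we neither use nor reprove them.

## 4. Conclusion

Equation (1) is gradient ascent on a difference of two folded normal means. Their derivatives in the location give the error functions, and their derivatives in the scale give $\gamma^{(t)}$. Up to sign, $g$ is the correlation between the label of a node and that of a uniformly chosen member of its neighborhood, the node itself included.

## Appendix A. Expectation of the Loss and Its Gradient

### A.1. Key Insight

Two choices shorten the argument.

First, we sum along rows of $\tilde{\boldsymbol A}$. The proof in [6] sums along columns, whose entries have different denominators, and computes the self-loop and neighbor terms separately. A row has one denominator and total weight one, so the weight of the self-loop determines the rest.

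Second, we average the loss before differentiating. A neuron's loss depends on $\boldsymbol x$ only through the scalar $\boldsymbol w^\top\boldsymbol x$, which is symmetric within each class. One function therefore covers all four clusters and all sign patterns in Definition 2. Its derivatives (3) are equivalent to the two scalar Gaussian formulas used in [6], and the chain rule replaces the vector computation around them.

### A.2. Proof of Theorem 3

Put

$$
p=\frac{\alpha+\beta}2,\qquad
\lambda=\frac{\alpha-\beta}{\alpha+\beta},\qquad
\kappa=\lambda+(1-\lambda)\frac{1-(1-p)^N}{Np}.
$$

Then $g=\mathrm{sgn}(\alpha-\beta)\kappa$, and hence $a\kappa=sg/\sqrt K$. The following lemma, proved below, removes the graph.

**Lemma 4.** *If $h:\mathbb R^d\to\mathbb R$ satisfies $\mathbb E|h(\boldsymbol x)|<\infty$, then for every node $i$,*

$$
\mathbb E\Big[y_i\sum_j\tilde A_{ij}h(\boldsymbol x_j)\Big]=\kappa\,\mathbb E[y\,h(\boldsymbol x)].
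$$

Thus $-\mathbb EL$ is the sum over neurons of $V(\boldsymbol w)=a\kappa\,\mathbb E[y\,\sigma(\boldsymbol w^\top\boldsymbol x)]$.

Let $\psi(u,r)=\mathbb E|u+rZ|$, which is even in $u$. Given $y$, the variable $\boldsymbol w^\top\boldsymbol x$ is distributed as $\theta\boldsymbol\mu_y^\top\boldsymbol w+\|\boldsymbol w\|Z$ times an independent fair sign. Since $\sigma(v)+\sigma(-v)=|v|$, we have $\mathbb E[\sigma(\boldsymbol w^\top\boldsymbol x)\mid y]=\frac12\psi(\theta\boldsymbol\mu_y^\top\boldsymbol w,\|\boldsymbol w\|)$. Fix the directions of step $t$ and average over $y=\pm s$. For every $\boldsymbol w$,

$$
V(\boldsymbol w)=\frac g{4\sqrt K}\Big(\psi(\theta\boldsymbol\mu_{sig}^\top\boldsymbol w,\|\boldsymbol w\|)-\psi(\theta\boldsymbol\mu_{opp}^\top\boldsymbol w,\|\boldsymbol w\|)\Big).
\tag{2}
$$

Both $L$, as a function of $\boldsymbol w$, and $|u+rZ|$, as a function of $(u,r)$, have integrable Lipschitz constants. They are almost surely differentiable at any given point with $\boldsymbol w\ne\boldsymbol0$ and $r>0$, respectively. Dominated convergence therefore gives $-\mathbb E\nabla_{\boldsymbol w}L=\nabla V$ and

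$$
\begin{aligned}
\partial_u\psi&=\mathbb E\,\mathrm{sgn}(u+rZ)=\mathrm{erf}\Big(\frac u{\sqrt2\,r}\Big),\\
\partial_r\psi&=\mathbb E[Z\,\mathrm{sgn}(u+rZ)]=2\int_{-u/r}^\infty z\varphi(z)\,dz=2\varphi(u/r).
\end{aligned}
\tag{3}
$$

Apply the chain rule to (2) at $\boldsymbol w=\boldsymbol w^{(t)}$, using $\nabla\|\boldsymbol w\|=\boldsymbol w/\|\boldsymbol w\|$:

$$
\nabla V=\frac{g\theta}{4\sqrt K}\left(\mathrm{erf}\Big(\frac{\theta w_{sig}}{\sqrt2\|\boldsymbol w\|}\Big)\boldsymbol\mu_{sig}-\mathrm{erf}\Big(\frac{\theta w_{opp}}{\sqrt2\|\boldsymbol w\|}\Big)\boldsymbol\mu_{opp}\right)-g\gamma^{(t)}\boldsymbol w.
\tag{4}
$$

The three components of $\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}+\eta\nabla V(\boldsymbol w^{(t)})$ are the three lines of (1). ∎

**Proof of Lemma 4.** Let $m=\mathbb E[y\,h(\boldsymbol x)]$ and $S=\{j:A_{ij}=1\}$. Given $(y_i,\boldsymbol x_i)$, the pairs $(y_j,A_{ij})$, $j\ne i$, are independent, and each $A_{ij}$ is $\mathrm{Ber}(p)$. So $S$ is independent of $(y_i,\boldsymbol x_i)$, and $\mathbb E[y_ih(\boldsymbol x_i)\mid S]=m$.

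Given the labels, the edge $ij$ has probability $p(1+\lambda y_iy_j)$. For $j\in S$, Bayes' rule then gives $\mathbb P(y_i=u,y_j=v\mid S)=(1+\lambda uv)/4$, so

$$
\mathbb E[y_ih(\boldsymbol x_j)\mid S]=\sum_{u,v=\pm1}\frac{1+\lambda uv}4\,u\,\mathbb E[h(\boldsymbol x)\mid y=v]=\lambda m .
$$

Averaging over $S\cup\{i\}$,

$$
\mathbb E\Big[y_i\sum_j\tilde A_{ij}h(\boldsymbol x_j)\Bigm|S\Big]=\frac{1+\lambda|S|}{1+|S|}\,m=\Big(\lambda+\frac{1-\lambda}{1+|S|}\Big)m .
$$

Finally, let $B_1,\dots,B_N$ be independent $\mathrm{Ber}(p)$ variables with sum $T$, and read $0/0$ as $0$. The shares $B_k/T$ have a common law and add up to $\mathbf 1\{T>0\}$. Since $|S|$ is distributed as $B_2+\dots+B_N$,

$$
1-(1-p)^N=N\,\mathbb E\frac{B_1}T=Np\,\mathbb E\frac1{1+|S|}.
$$

The last two displays give the lemma. ∎

## Appendix B. Supplement: Orientation and Alignment

This appendix records consequences of Theorem 3 and is not used in its proof. Write $r_t=\|\boldsymbol w^{(t)}\|$ and $c=\theta^2\varphi(\theta)/(4\sqrt K)$.

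### B.1. Orientation of the Signal Direction

Let $\xi=w_{sig}^{(t)}/r_t\in[0,1]$. Bounding the second exponential in $\gamma^{(t)}$ by $1$ gives

$$
\gamma^{(t)}w_{sig}^{(t)}\le\frac{\xi\,(\varphi(0)-\varphi(\theta\xi))}{2\sqrt K}=\frac{\xi}{2\sqrt K}\int_0^{\theta\xi}z\varphi(z)\,dz .
$$

The bracket in the first line of (1) therefore satisfies

$$
\frac\theta{4\sqrt K}\,\mathrm{erf}\Big(\frac{\theta\xi}{\sqrt2}\Big)-\gamma^{(t)}w_{sig}^{(t)}
\ \ge\ \frac1{2\sqrt K}\int_0^{\theta\xi}(\theta-\xi z)\varphi(z)\,dz\ \ge\ c\,\xi .
\tag{5}
$$

The last step uses $\theta-\xi z\ge0$ and $\varphi(z)\ge\varphi(\theta)$ on the interval, together with $\int_0^{\theta\xi}(\theta-\xi z)\,dz\ge\theta^2\xi/2$.

Almost surely $w_{sig}^{(0)}>0$. If $g\ge0$, then (5) and induction show that $w_{sig}^{(t)}$ never decreases. Hence $\boldsymbol w^{(t)}$ never vanishes, $\boldsymbol\mu_{sig}$ never reverses, and (1) holds at all steps with the initial directions. By its formula, $g>0$ whenever $\alpha>\beta$, and also whenever $\alpha<\beta$ and $N(\beta^2-\alpha^2)\ge4\beta$.

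Negative $g$ does occur: $N=2$ and $\alpha<\beta$ give $g=-(1-\beta/2)$. The bracket in (5) is positive for $\xi>0$ and is unchanged by rescaling $\boldsymbol w^{(t)}$. So when $g<0$, a sufficiently short vector in any such direction makes the right side of the first line of (1) negative. This is the reversal mentioned in Section 3.

### B.2. Alignment

Corollary 6 of [6] infers alignment from approximate equations for the two phases. The exact equation gives it under the following sign condition.

**Corollary 5.** *If $g>0$, then for every $\eta>0$, almost surely every neuron satisfies $w_{sig}^{(t)}\to\infty$ and $\boldsymbol w^{(t)}/\|\boldsymbol w^{(t)}\|\to\boldsymbol\mu_{sig}$.*

**Proof.** Put $\delta_t=\eta gc/r_t$. The gradient (4) is bounded, so $r_t=O(1+t)$ and $\prod_t(1+\delta_t)=\infty$. By (5), $w_{sig}^{(t+1)}\ge(1+\delta_t)w_{sig}^{(t)}$. Thus $w_{sig}^{(t)}\to\infty$, $r_t\to\infty$, and $b_t:=1-\eta g\gamma^{(t)}\to1$.

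Since $0\le\mathrm{erf}(v)/v\le2/\sqrt\pi$ for $v\neq0$, the second line of (1) has the form $w_{opp}^{(t+1)}=(b_t-\epsilon_t)w_{opp}^{(t)}$ with $0\le\epsilon_t=O(1/r_t)$. For all large $t$ we have $\epsilon_t<b_t\le2$. For these $t$, the quantity $n_t=|w_{opp}^{(t)}|+\|\boldsymbol w_\perp^{(t)}\|$ satisfies $n_{t+1}\le b_tn_t$.

The error function term in (5) equals $\frac{\theta}{2\sqrt K}\int_0^{\theta\xi}\varphi(z)\,dz\ge2c\xi$. So for the same $t$,

$$
w_{sig}^{(t+1)}\ge(b_t+2\delta_t)\,w_{sig}^{(t)}\ge b_t(1+\delta_t)\,w_{sig}^{(t)} .
$$

Each late step therefore divides $n_t/w_{sig}^{(t)}$ by at least $1+\delta_t$, and this ratio tends to zero. ∎

The sign condition is necessary. If $g=0$, the weights do not move. If $g<0$, the two terms of (2) exchange roles, and the same argument shows that the neuron aligns with $\boldsymbol\mu_{opp}$ or $-\boldsymbol\mu_{opp}$.
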